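# A Short Proof of the Linear Convergence of SoPro

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Qu and Lu proved that their second-order proximal algorithm (SoPro) for consensus optimization converges linearly, at an explicit rate, when the total cost is locally restricted strongly convex. We give a short, self-contained proof of this theorem with the same hypotheses and error measure. Its main step is to complete one square, which brings the dual error directly into the descent inequality. The resulting rate has a closed form, is never worse than the original one, and can be better by an arbitrarily large factor.**

***Index Terms*—consensus optimization, second-order method, linear convergence, restricted strong convexity.**

## I. Introduction

This paper concerns networks whose nodes minimize a sum of private convex costs by exchanging messages with their neighbors. Several algorithms solve this problem at a linear rate under global curvature conditions, among them the first-order method EXTRA [2] and the second-order methods DQM [3] and ESOM [4]. For SoPro, Wu, Qu and Lu [1, Theorem 1] showed that local restricted strong convexity of the sum is enough.

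Their proof rests on four lemmas. The first transfers curvature to a penalized objective by an argument from [2, Appendix A]. The second is a descent inequality, and the third confines the iterates to a compact set. Since the descent inequality shows no decrease in the dual error, a fourth lemma bounds that error by the step, the consensus error and the gradient error. A system of three inequalities then determines the rate.

Later work has placed SoPro in broader frameworks for composite [5] and nonconvex [6] problems. The analysis of its stochastic version [7] keeps the separate dual bound of [1]. The closest short proofs are those of Alghunaim and Sayed [8] and Alghunaim, Yuan and Sayed [9]. In particular, [8] obtains the dual contraction by expanding squares, an idea that we borrow. These two works treat first-order methods with constant step sizes under global curvature conditions, so they do not cover the varying Hessians or the error measure of [1].

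In this paper, we reprove [1, Theorem 1] in full, including its explicit constant. The proof is simpler in three respects:

1) The step and the gradient error are never bounded separately. They stay together in one square, which is the dual residual. This removes the three-term dual bound, one of its two auxiliary constants, and a smoothness term from the rate.
2) The curvature of the penalized objective follows from its Hessian at the optimum, without the decomposition and case analysis of [2].
3) No boundedness lemma is needed, because the contraction itself keeps the iterates in the required set.

We retain from [1] the one-step identity for the error measure and the roles of the parameters $\eta$ and $\beta$, which appear in the theorem. Everything used is proved below from elementary calculus and linear algebra.

Sections II and III recall the problem and the algorithm. Section IV states the results, Section V compares the two rates on an example, and Section VI concludes. The proofs are in the Appendix.

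*Notations:* We write $\|\cdot\|$ for the Euclidean and spectral norms and $I$ for an identity matrix. For symmetric $A$, we set $\|\mathbf x\|_A^2=\mathbf x^TA\mathbf x$ and denote the extreme eigenvalues and the pseudo-inverse by $\lambda_{\min}(A)$, $\lambda_{\max}(A)$ and $A^\dagger$.

## II. Problem Formulation

### A. Preliminaries

A differentiable function $F$ is *$M$-smooth* if $\nabla F$ is $M$-Lipschitz. It is *restricted strongly convex* with respect to $\tilde x$ on a set $C\ni\tilde x$, with convexity parameter $m>0$, if

$$\langle\nabla F(x)-\nabla F(\tilde x),\,x-\tilde x\rangle\ge m\|x-\tilde x\|^2\quad\forall x\in C.$$

It is *locally restricted strongly convex* with respect to $\tilde x$ if every compact $C\ni\tilde x$ admits such a parameter.

### B. Distributed Optimization

The $N\ge2$ nodes of a connected undirected graph seek to solve

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\sum_{i=1}^N f_i(x)\tag{1}$$

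under the hypotheses of [1]:

**Assumption 1.** *(a) Every $f_i$ is convex, twice differentiable and $M_i$-smooth, with $M_i\ge0$. (b) $F$ has a minimizer $x^\star$. (c) $F$ is locally restricted strongly convex with respect to $x^\star$.*

For $\mathbf x=(x_1^T,\dots,x_N^T)^T$, put $f(\mathbf x)=\sum_if_i(x_i)$, and let $\mathbf x^\star=\mathbf 1_N\otimes x^\star$. Take any $m_i\ge0$ such that $\nabla^2f_i\succeq m_iI$ everywhere. With $\Lambda_m=\mathrm{diag}(m_1,\dots,m_N)\otimes I_d$ and $\Lambda_M=\mathrm{diag}(M_1,\dots,M_N)\otimes I_d$, we have

$$0\preceq\Lambda_m\preceq\nabla^2f(\mathbf x)\preceq\Lambda_M\quad\forall\mathbf x\in\mathbb R^{Nd}.\tag{2}$$

## III. The SoPro Algorithm

Let $P$ be a Laplacian of the graph with positive edge weights, and let $W=P\otimes I_d\succeq0$. The null space of $W$ is $S=\{\mathbf 1_N\otimes x: x\in\mathbb R^d\}$, and its range is $S^\perp$. Denote its smallest nonzero eigenvalue by $\lambda_W$.

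Fix $\rho>0$ and a symmetric block diagonal matrix $D$. From any $\mathbf x^0\in\mathbb R^{Nd}$ and $\mathbf q^0\in S^\perp$, SoPro [1] iterates

$$\mathbf x^{k+1}=\mathbf x^k-(\nabla^2f(\mathbf x^k)+D)^{-1}\big(\nabla f(\mathbf x^k)+\rho W\mathbf x^k+\mathbf q^k\big),\tag{3}$$

$$\mathbf q^{k+1}=\mathbf q^k+\rho W\mathbf x^{k+1}.\tag{4}$$

Every $\mathbf q^k$ lies in $S^\perp$. So does $\nabla f(\mathbf x^\star)$, because $\nabla F(x^\star)=0$. Hence the dual variables $\mathbf v^k=(W^\dagger)^{1/2}\mathbf q^k$ and $\mathbf v^\star=-(W^\dagger)^{1/2}\nabla f(\mathbf x^\star)$, which also lie in $S^\perp$, satisfy

$$W^{1/2}(\mathbf v^k-\mathbf v^\star)=\mathbf q^k+\nabla f(\mathbf x^\star),\qquad \mathbf v^{k+1}=\mathbf v^k+\rho W^{1/2}\mathbf x^{k+1}.\tag{5}$$

## IV. Convergence Analysis

This section states two lemmas and the theorem, and then discusses the constants.

### A. Convergence Rate

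The first lemma ensures that the curvature constant in the theorem exists.

**Lemma 1.** *Under Assumption 1, $f_a(\mathbf x)=f(\mathbf x)+\frac\rho4\|\mathbf x\|_W^2$ is locally restricted strongly convex with respect to $\mathbf x^\star$.*

*Proof.* Given in Appendix A. □

The second lemma is the main step. Along the iterates of SoPro, the vector $H\mathbf s+\mathbf g$ on its right-hand side will be the dual residual.

**Lemma 2.** *Let Assumption 1 hold, let $\theta,\kappa,h>0$, and put $A=\Lambda_M/(2\theta)$. Let $H$ be symmetric with $A+\kappa I\preceq H\preceq hI$. Then, for all $\mathbf e,\mathbf s\in\mathbb R^{Nd}$ and $\mathbf g=\nabla f(\mathbf x^\star+\mathbf e)-\nabla f(\mathbf x^\star)$,*

$$2\langle\mathbf g,\theta\mathbf e+\mathbf s\rangle+\|\mathbf s\|^2_{A+\kappa I}\ \ge\ \frac{\kappa}{h^2}\|H\mathbf s+\mathbf g\|^2.\tag{6}$$

*Proof.* Given in Appendix B. □

Let $\Delta=\Lambda_M-\Lambda_m$ and $R=\frac12(\Lambda_m+\Lambda_M)+D-\rho W$. As in [1], assume $R\succ0$ and measure the error by

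$$V^k=\rho\|\mathbf x^k-\mathbf x^\star\|_R^2+\|\mathbf v^k-\mathbf v^\star\|^2+\rho^2\|\mathbf x^k\|_W^2.$$

This is the quantity written $\|\mathbf z^k-\mathbf z^\star\|_Q^2+\rho^2\|\mathbf x^k\|_W^2$ in [1]. The set

$$S_0=\{\mathbf x:\ \rho\|\mathbf x-\mathbf x^\star\|_R^2+\rho^2\|\mathbf x\|_W^2\le V^0\}$$

is compact and contains $\mathbf x^\star$. Let $m_\rho>0$ be any convexity parameter of $f_a$ with respect to $\mathbf x^\star$ on $S_0$; one exists by Lemma 1. The parameter condition of [1] is

$$\frac{\Lambda_M}{2(1-\eta)}+\frac{\Delta^2}{8\eta m_\rho}+\Delta\prec R\quad\text{for some }\eta\in(0,1).\tag{7}$$

By continuity, (7) implies that every $\beta\in(0,2\eta m_\rho)$ close enough to $2\eta m_\rho$ satisfies

$$\kappa:=\lambda_{\min}\Big(R-\frac{\Lambda_M}{2(1-\eta)}-\frac{\Delta^2}{4\beta}-\Delta\Big)>0.\tag{8}$$

**Theorem 1.** *Let Assumption 1 and (7) hold. Take any $\beta\in(0,2\eta m_\rho)$ satisfying (8), and put $h=\|\Lambda_M+D\|$. Then SoPro is well defined and*

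$$V^{k+1}\le(1-\delta^\star)V^k\quad\forall k\ge0,\tag{9}$$

*where*

$$\delta^\star=\sup_{c>0}\min\Big\{\frac{\rho\lambda_W\kappa}{(1+c)h^2},\ \frac{1-\eta}{2+1/c},\ \frac{2\eta m_\rho-\beta}{\lambda_{\max}(R)}\Big\}.\tag{10}$$

*Moreover, $0<\delta\le\delta^\star<1$, where*

$$\begin{aligned}\delta=\sup_{c_1,c_2>0}\min\Big\{&\frac{\rho\lambda_W\kappa}{(1+c_1)h^2},\ \frac{1-\eta}{(1+1/c_1)(1+c_2)+1},\\ &\frac{2\eta m_\rho-\beta}{\lambda_{\max}\big(R+(1+1/c_1)(1+1/c_2)\Lambda_M^2/(\rho\lambda_W)\big)}\Big\}.\end{aligned}\tag{11}$$

*In particular, (9) holds with $\delta$ in place of $\delta^\star$, which is [1, Theorem 1].*

*Proof.* Given in Appendix C. □

Since $R\succ0$, it follows from (9) that $\mathbf x^k\to\mathbf x^\star$ R-linearly.

### B. Parameter Selection

Lemma 1 supplies no numerical value of $m_\rho$, and the proof of Theorem 1 needs none. The theorem holds for every valid $m_\rho$, including the explicit values in [1, Lemma 1]. As condition (7) is unchanged, so are the admissible choices of $\rho$, $P$ and $D$.

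The constant $c$ can be optimized exactly. Put $b=\rho\lambda_W\kappa/h^2$ and $\theta=1-\eta$. As $c$ grows, the first entry of (10) falls from $b$ to $0$ and the second rises from $0$ to $\theta/2$. Their common value $t<\theta/2$ at the crossing satisfies $(b-t)(\theta-2t)=t^2$. Therefore

$$\delta^\star=\min\Big\{b+\frac\theta2-\sqrt{b^2+\frac{\theta^2}4},\ \ \frac{2\eta m_\rho-\beta}{\lambda_{\max}(R)}\Big\}.$$

## V. Example

The ratio $\delta^\star/\delta$ is unbounded even on two nodes joined by an edge of unit weight. Take $d=1$, $f_1(x)=x^2/2$, $f_2=0$, $\Lambda_m=\Lambda_M=\mathrm{diag}(1,0)$, $D=\mathrm{diag}(2,3)$ and $0<\rho\le1/2$. Then $\Delta=0$, $\lambda_W=2$, $h=3$ and $2I\preceq R\preceq3I$.

The Hessian of $f_a$ is constant, with determinant $\rho/2$, trace $1+\rho$ and one diagonal entry equal to $\rho/2$. Its smallest eigenvalue, which is the best possible $m_\rho$, thus lies in $[\rho/3,\rho/2]$.

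For $\eta=1/2$ and $\beta=m_\rho/2$, condition (7) holds and $\kappa\ge1$. Choosing $c=1$ in (10) gives $\delta^\star\ge\rho/18$. In contrast, the last denominator in (11) is at least $1/(2\rho)$, so $\delta\le2\rho^2$ for all admissible $\eta$ and $\beta$.

## VI. Conclusion

We have derived the linear convergence theorem of [1] from a one-step identity and a completed square. Keeping the step and the gradient error together in that square shortens the argument and gives a sharper rate under the same hypotheses.

## References

[1] X. Wu, Z. Qu, and J. Lu, "A second-order proximal algorithm for consensus optimization," *IEEE Transactions on Automatic Control*, vol. 66, no. 4, pp. 1864–1871, 2021. Statements and numbering cited here follow the manuscript version.

[2] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM Journal on Optimization*, vol. 25, no. 2, pp. 944–966, 2015.

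[3] A. Mokhtari, W. Shi, Q. Ling, and A. Ribeiro, "DQM: Decentralized quadratically approximated alternating direction method of multipliers," *IEEE Transactions on Signal Processing*, vol. 64, no. 19, pp. 5158–5173, 2016.

[4] A. Mokhtari, W. Shi, Q. Ling, and A. Ribeiro, "A decentralized second-order method with exact linear convergence rate for consensus optimization," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 2, no. 4, pp. 507–522, 2016.

[5] X. Wu and J. Lu, "A unifying approximate method of multipliers for distributed composite optimization," arXiv:2009.12732, 2020.

[6] Z. Ou and J. Lu, "A unifying primal-dual proximal framework for distributed nonconvex optimization," arXiv:2603.09524, 2026.

[7] C. Qiu, S. Zhu, Z. Ou, and J. Lu, "A stochastic second-order proximal method for distributed optimization," arXiv:2211.10591, 2022.

[8] S. A. Alghunaim and A. H. Sayed, "Linear convergence of primal-dual gradient methods and their performance in distributed optimization," *Automatica*, vol. 117, art. 109003, 2020.

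[9] S. A. Alghunaim, K. Yuan, and A. H. Sayed, "A linearly convergent proximal gradient algorithm for decentralized optimization," in *Advances in Neural Information Processing Systems*, 2019, pp. 2848–2858.

[10] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press, 1982.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

## Appendix

Two classical facts are reproved along the way. Appendix A uses the positive definiteness of an augmented Hessian, familiar from the method of multipliers [10]. In Appendix B, the inequality $\sigma\ge0$ is cocoercivity [11, Theorem 2.1.5], written without $\Lambda_M^{-1}$ so that $M_i=0$ is allowed.

### A. Proof of Lemma 1

Apply Assumption 1(c) on a closed ball about $x^\star$ at the points $x^\star+ty$, divide by $t^2$, and let $t\to0$. This gives $\nabla^2F(x^\star)\succ0$.

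Both terms of $\nabla^2f_a(\mathbf x^\star)=\nabla^2f(\mathbf x^\star)+\frac\rho2W$ are positive semidefinite. The quadratic form of the second vanishes only at vectors $\mathbf 1_N\otimes y$, where that of the first equals $y^T\nabla^2F(x^\star)y$. Hence $\nabla^2f_a(\mathbf x^\star)\succ0$. By differentiability of $\nabla f_a$ at $\mathbf x^\star$, there are $\alpha,r>0$ such that

$$\psi(\mathbf e):=\langle\nabla f_a(\mathbf x^\star+\mathbf e)-\nabla f_a(\mathbf x^\star),\mathbf e\rangle\ge\alpha\|\mathbf e\|^2\quad\text{whenever }\|\mathbf e\|\le r.$$

Given a compact set $C$, choose $t\in(0,1]$ with $t\|\mathbf e\|\le r$ for all $\mathbf e\in C-\mathbf x^\star$. The slope of the convex function $f_a$ along a ray is nondecreasing, so $\psi(\mathbf e)\ge\psi(t\mathbf e)/t\ge\alpha t\|\mathbf e\|^2$ for all such $\mathbf e$. □

### B. Proof of Lemma 2

Let $\sigma(\mathbf w)=2\langle\mathbf g,\theta\mathbf e+\mathbf w\rangle+\|\mathbf w\|_A^2$. For fixed $\mathbf w$, apply the mean value theorem to $t\mapsto\langle\nabla f(\mathbf x^\star+t\mathbf e),\theta\mathbf e+\mathbf w\rangle$ on $[0,1]$. It gives a Hessian $G$ of $f$ with $\langle\mathbf g,\theta\mathbf e+\mathbf w\rangle=\langle G\mathbf e,\theta\mathbf e+\mathbf w\rangle$. Since $0\preceq G\preceq2\theta A$ by (2),

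$$\sigma(\mathbf w)\ge\frac1{2\theta}\|2\theta\mathbf e+\mathbf w\|_G^2\ge0.$$

Thus the quadratic $\varphi(\mathbf w)=\sigma(\mathbf w)+\|\mathbf w\|^2_{H-A}$ is nonnegative everywhere. Completing the square gives $\varphi(\mathbf s)=\varphi(-H^{-1}\mathbf g)+\|H\mathbf s+\mathbf g\|^2_{H^{-1}}$. Therefore

$$\frac1h\|H\mathbf s+\mathbf g\|^2\le\varphi(\mathbf s)\le\sigma(\mathbf s)+h\|\mathbf s\|^2\le\frac h\kappa\big(\sigma(\mathbf s)+\kappa\|\mathbf s\|^2\big).$$

The first two steps use $0\prec H\preceq hI$ and $A\succeq0$, and the last uses $\sigma(\mathbf s)\ge0$ and $\kappa\le h$. Multiplying by $\kappa/h$ gives (6). □

### C. Proof of Theorem 1

Put $\theta=1-\eta$, $A=\Lambda_M/(2\theta)$, and

$$E=\nabla^2f(\mathbf x^k)-\tfrac12(\Lambda_m+\Lambda_M),\qquad H=\nabla^2f(\mathbf x^k)+D=R+\rho W+E.$$

The matrix $E$ is block diagonal, and by (2) its $i$th block has norm at most $(M_i-m_i)/2$. Hence $E\succeq-\Delta/2$ and $E^2\preceq\Delta^2/4$. Together with (8) and (2), this gives

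$$A+\kappa I\preceq R+2E-E^2/\beta,\qquad A+\kappa I\preceq H\preceq hI.\tag{12}$$

These bounds hold wherever $\mathbf x^k$ lies, so (3) is well defined.

*The one-step identity.* Write

$$\mathbf e=\mathbf x^k-\mathbf x^\star,\quad \mathbf u=\mathbf v^k-\mathbf v^\star,\quad \mathbf s=\mathbf x^{k+1}-\mathbf x^k,\quad \mathbf g=\nabla f(\mathbf x^k)-\nabla f(\mathbf x^\star),$$

and let $\mathbf e^+,\mathbf u^+$ be the errors at step $k+1$. Since $W\mathbf x^\star=\mathbf 0$, we have $V^k=\rho\|\mathbf e\|_R^2+\|\mathbf u\|^2+\rho^2\|\mathbf e\|_W^2$. By (5), the update (3) reads

$$H\mathbf s+\mathbf g=-W^{1/2}\mathbf y,\qquad\text{where }\ \mathbf y:=\mathbf u+\rho W^{1/2}\mathbf e\in S^\perp.\tag{13}$$

Substituting $\mathbf e=\mathbf e^+-\mathbf s$ and $\mathbf u=\mathbf u^+-\rho W^{1/2}\mathbf e^+$ and expanding,

$$\rho\|\mathbf e\|_R^2+\|\mathbf u\|^2=V^{k+1}+\rho\|\mathbf s\|_R^2-2\rho\langle R\mathbf s+W^{1/2}\mathbf u^+,\mathbf e^+\rangle.$$

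As $\mathbf u^+=\mathbf y+\rho W^{1/2}\mathbf s$, (13) gives $R\mathbf s+W^{1/2}\mathbf u^+=-(\mathbf g+E\mathbf s)$. Hence

$$\frac{V^k-V^{k+1}}\rho=\|\mathbf s\|_R^2+\rho\|\mathbf e\|_W^2+2\langle\mathbf g+E\mathbf s,\mathbf e+\mathbf s\rangle.\tag{14}$$

*The contraction.* Suppose inductively that $V^k\le V^0$, which is trivial for $k=0$. Then $\mathbf x^k\in S_0$, so by the definition of $m_\rho$,

$$2\langle\mathbf g,\mathbf e\rangle+\rho\|\mathbf e\|_W^2\ge2m_\rho\|\mathbf e\|^2.\tag{15}$$

Insert $2\langle E\mathbf s,\mathbf e\rangle\ge-\beta\|\mathbf e\|^2-\|E\mathbf s\|^2/\beta$ into (14) and use the first bound in (12):

$$\frac{V^k-V^{k+1}}\rho\ge\Big[2\langle\mathbf g,\theta\mathbf e+\mathbf s\rangle+\|\mathbf s\|_{A+\kappa I}^2\Big]+\Big[2\eta\langle\mathbf g,\mathbf e\rangle+\rho\|\mathbf e\|_W^2-\beta\|\mathbf e\|^2\Big].$$

By (12), Lemma 2 applies to the first bracket, and (13) gives $\|H\mathbf s+\mathbf g\|^2\ge\lambda_W\|\mathbf y\|^2$. Bounding the second bracket by means of (15), we obtain

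$$\frac{V^k-V^{k+1}}\rho\ge\frac{\lambda_W\kappa}{h^2}\|\mathbf y\|^2+\theta\rho\|\mathbf e\|_W^2+(2\eta m_\rho-\beta)\|\mathbf e\|^2.\tag{16}$$

For any $c>0$, Young's inequality applied to $\mathbf u=\mathbf y-\rho W^{1/2}\mathbf e$ gives

$$\frac{V^k}\rho\le\frac{1+c}\rho\|\mathbf y\|^2+\Big(2+\frac1c\Big)\rho\|\mathbf e\|_W^2+\lambda_{\max}(R)\|\mathbf e\|^2.\tag{17}$$

The ratios of corresponding coefficients in (16) and (17) are the three entries of (10). Taking their minimum and then the supremum over $c$ yields $V^k-V^{k+1}\ge\delta^\star V^k$. In particular $V^{k+1}\le V^0$, which closes the induction and proves (9).

Finally, each entry of (11) is positive and at most the corresponding entry of (10) with $c=c_1$. Hence $0<\delta\le\delta^\star\le(1-\eta)/2<1$. □
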